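# Limits of Bandwidth Selection for Presmoothed Kaplan–Meier and Nelson–Aalen Estimators: A Threshold at Four Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cao, López-de-Ullibarri, Janssen and Veraverbeke showed that Nadaraya–Watson presmoothing lowers the mean squared error of the linearized Kaplan–Meier and Nelson–Aalen estimators by a term of order $n^{-4/3}$. They estimated the best fixed bandwidth by plug-in. We determine how much more an arbitrary data-driven global bandwidth can gain, with the estimators and their nonnegative kernel unchanged. The risk is the exact weighted mean integrated squared error on a compact interval, and the bandwidth is $0$ or lies in $[n^{-1+\eta},n^{-\eta}]$ for a small $\eta>0$. Gains are required uniformly on a small Hölder neighbourhood of a regular model with no censoring near the origin.

Suppose the conditional probability of uncensoring has smoothness $s>2$. If $s<4$, no selector improves on the best fixed bandwidth at order $n^{-4/3}$. If $s\ge4$, the largest improvement on the best fixed bandwidth has exact order $n^{-1-3/(2s+1)}$. With the five derivatives assumed by Cao et al., the best gain over the classical estimators is therefore of order $n^{-14/11}$.

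*Abbreviated title:* Limits of presmoothing bandwidth selection.

*Key words and phrases:* Bandwidth selection, censored data, local minimax bound, presmoothing, second order efficiency.

## 1 Presmoothed estimators with a data-driven bandwidth

Consider iid lifetimes $Y_i$ and independent iid censoring times $C_i$, with continuous distribution functions $F$ and $G$. The data are $T_i=Y_i\wedge C_i$ and $\delta_i=1(Y_i\le C_i)$, $i\le n$. Write $H$, $h$ and $H_n$ for the distribution function, density and empirical distribution function of the $T_i$. Put $\bar H=1-H$ and $p(t)=P(\delta_1=1\mid T_1=t)$. The cumulative hazard of $F$ is $\Lambda(t)=\int_0^tp\,dH/\bar H$.

For a kernel $K$ and $K_b=b^{-1}K(\cdot/b)$, let

$$a_i=\frac1{\#\{j:T_j\ge T_i\}},\qquad \hat h(x)=\frac1n\sum_jK_b(x-T_j),\qquad P_{ij}=\frac{K_b(T_i-T_j)}{n\hat h(T_i)}.$$

The Nadaraya–Watson estimator of $p(T_i)$ is $\hat p_b(T_i)=\sum_jP_{ij}\delta_j$. We set it equal to $\delta_i$ if $b=0$ or $\hat h(T_i)=0$. Following a parametric proposal of Dikta (1998), Cao et al. (2005) studied

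$$\Lambda_b(t)=\sum_{T_i\le t}a_i\hat p_b(T_i),\qquad 1-F_b(t)=\prod_{T_i\le t}\{1-a_i\hat p_b(T_i)\}.\tag{1}$$

Thus $\Lambda_0$ and $F_0$ are the Nelson–Aalen and Kaplan–Meier estimators.

For the linear approximations of (1), Cao et al. found a gain of order $n^{-4/3}$, maximized at a bandwidth $b_{OPT}\asymp n^{-1/3}$. Most of their analysis concerns how accurately $b_{OPT}$ can be estimated. We ask whether $b_{OPT}$ is the right target. Since a selector is computed from the same sample as the estimator, it might do better than every fixed bandwidth.

A *selector* will be any statistic $\hat b$, possibly randomized, with values in

$$\mathcal B_n=\{0\}\cup[n^{-1+\eta},n^{-\eta}].$$

Such polynomial ranges are customary (see Härdle and Marron (1985)). Let $MISE(\hat b)$ be either $E\int(\Lambda_{\hat b}-\Lambda)^2w$ or $E\int(F_{\hat b}-F)^2w$, for a weight function $w$. Define the gain over the classical estimator and the best guaranteed improvement on the fixed bandwidths by

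$$\mathcal G_n(\hat b)=MISE(0)-MISE(\hat b),\qquad \mathcal E_n=\sup_{\hat b}\ \inf_{\mathcal U}\Big\{\inf_{b\in\mathcal B_n}MISE(b)-MISE(\hat b)\Big\}.$$

Here $\mathcal U$ is a small neighbourhood of a given model, within which $p$ has smoothness $s$. Under the conditions of Section 2 we prove, for both estimators, that

$$\mathcal E_n=o(n^{-4/3})\quad\text{if }2<s<4,\qquad\qquad \mathcal E_n\asymp n^{-1-3/(2s+1)}\quad\text{if }s\ge4.\tag{2}$$

**Remark 1** In density estimation, even the bandwidth that minimizes the realized loss does no better at leading order than the best fixed one (see Hall and Marron (1987)). Refinements such as that of Hall and Johnstone (1992) concern smaller terms. This argument is not available here. At $b\asymp n^{-1/3}$, the change in loss caused by presmoothing contains a centred term of order $n^{-7/6}$, which exceeds the gain (Lemma 11).

The closest work we know concerns smoothed distribution functions of uncensored data. Bowman, Hall and Prvan (1998) proved that cross-validation is optimal at second order and discussed the performance of data-based rules in general. Tenreiro (2003) studied the integrated squared error with automatic bandwidths. We know of no result like (2) in either setting.

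**Remark 2** The order $n^{-4/3}$ can be exceeded by changing the estimator. For higher order smoothing see Reiss (1981), Golubev and Levit (1996) and, with censoring, Berg and Politis (2009). In density estimation, a bandwidth that varies with the argument can imitate a higher order kernel (Sain and Scott (2002)). In the present paper only the single number $b$ in (1) is chosen.

Section 2 gives the conditions and a representation of $\Lambda_b-\Lambda_0$. Section 3 computes the exact gain of fixed and plug-in bandwidths. Section 4 contains a selector that beats them and the bound for all selectors. The proofs are in Section 5.

## 2 Asymptotic representation

Fix $s>2$, $2\le s_h\le s$, $0<\eta<\min\{1/3,\,3/(2s+1)\}$ and $0<\varepsilon<\tau<t_0$. The space $C^s$ is the Hölder space on $[0,t_0]$. For integer $s$ it consists of the functions with $s$ continuous derivatives. Put $\mathbb K(x)=\int_{-\infty}^xK$ and

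$$d_K=\int x^2K(x)\,dx,\qquad e_K=\int xK(x)\mathbb K(x)\,dx,\qquad \alpha(t)=\int_0^t\frac{p''h/2+p'h'}{\bar H},$$

$$A=\int\alpha^2w,\qquad Q=\int\frac{p(1-p)h}{\bar H^2}\,w.$$

For the Kaplan–Meier risk, replace $w$ by $w(1-F)^2$ in $A$ and $Q$. An asterisk marks the model at the centre of $\mathcal U$.

On the kernel:

**(K)** $K$ is a symmetric probability density, vanishes outside $[-1,1]$, and has a Lipschitz derivative on $\mathbb R$.

On the central model:

**(P)** $p_*\in C^s$, and $p_*=1$ on $[0,\varepsilon]$.

**(H)** $h_*\in C^{s_h}$, $h_*>0$ on $[\varepsilon/2,t_0]$, and $H_*(t_0)<1$.

On the weight:

**(W)** $w\ge0$ has bounded variation and vanishes outside $[0,\tau]$, and $A_*>0$. On some closed interval $J\subset(\varepsilon,\tau]$ of positive length, $\inf w>0$ and $0<p_*<1$.

Let $\mathcal U$ consist of the models with $p=1$ on $[0,\varepsilon]$ and $\|p-p_*\|_{C^s}+\|h-h_*\|_{C^{s_h}}\le\rho$. The radius $\rho>0$ is fixed, and small enough for the strict inequalities above to hold uniformly on $\mathcal U$. Up to the scaling of $K$, the conditions of Cao et al. imply ours with $s=5$ and $s_h=4$, provided that $A,Q>0$. Their formula for $b_{OPT}$ requires this positivity too.

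For a random $X$ and a number $y>0$, write $X\prec y$ or $X=O_\prec(y)$ if, for all $q\ge2$ and $\iota>0$,

$$\|X\|_q:=(E|X|^q)^{1/q}\le C_{q,\iota}\,n^\iota y,$$

uniformly on $\mathcal U$ and in any argument $t\in[0,\tau]$. If $X$ and $y$ depend on $b$, we mean that $\sup|X|/y\prec1$, with the supremum over the positive $b\in\mathcal B_n$.

Put $\xi_j=\delta_j-p(T_j)$, $\Gamma(x)=\mathbb K(x)-1(x\ge0)$, and

$$m_b(x)=\int K_b(x-y)\{p(y)-p(x)\}\,dH(y),\qquad \beta_b(t)=\int_0^t\frac{m_b}{\bar H},$$

$$V_b(t)=\frac1n\sum_j\frac{\xi_j}{\bar H(T_j)}\,\Gamma\Big(\frac{t-T_j}b\Big),\qquad R_b(t)=\sum_{T_j\le t}r_j\xi_j,\qquad r_j=\sum_ia_iP_{ij}-a_j.$$

Since $\xi_j=0$ for $T_j\le\varepsilon$, every sum or maximum involving $r_j$ is restricted to $\varepsilon<T_j\le\tau$. With $L=K-K*K$, which is not the zero function, define on the same range

$$r_j^\circ=\frac1{nh(T_j)\bar H(T_j)}\int L_b(T_j-y)\,d(H_n-H)(y),\qquad R_b^\circ(t)=\sum_{T_j\le t}r_j^\circ\xi_j.$$

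**Theorem 3** *Assume (K), (P) and (H). Then*

$$D_b:=\Lambda_b-\Lambda_0=\beta_b+V_b+R_b+O_\prec(n^{-1}+b^3),\tag{3}$$

$$n\max_j|r_j-r_j^\circ|\prec(nb)^{-1}+b^2+n^{-1/2}.\tag{4}$$

The terms $\beta_b$ and $V_b$ correspond to the linear approximation of Cao et al. The term $R_b$ belongs to their remainder. It arises because the columns of $(P_{ij})$ do not sum to one. For small $b$ it is a random walk of size

$$\sigma_b=n^{-1}b^{-1/2}.$$

Variance terms of order $\sigma_b^2$ are familiar in semiparametric expansions (see Linton (1995)), where they are a cost. In Section 4 this term produces a gain.

## 3 Mean integrated squared error: fixed and plug-in bandwidths

The function $\mu(b)=d_K^2Ab^4-2e_KQb/n$ has minimum $-\kappa n^{-4/3}$ at $b_{OPT}$, where

$$b_{OPT}=\Big(\frac{e_KQ}{2d_K^2An}\Big)^{1/3},\qquad \kappa=\frac3{2^{4/3}}\Big(\frac{e_K^4Q^4}{d_K^2A}\Big)^{1/3}.$$

These are the quantities that Cao et al. obtained for the linearized estimators. We need the corresponding benchmark for the estimators themselves.

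**Theorem 4** *Assume (K), (P), (H) and (W). Uniformly on $\mathcal U$,*

$$\sup_{b\in\mathcal B_n}\mathcal G_n(b)=\kappa n^{-4/3}+o(n^{-4/3}).$$

*The same expansion holds for $\mathcal G_n(\hat b)$ if $n^{1/3}\hat b$ lies in a fixed compact subset of $(0,\infty)$ and $\|\hat b/b_{OPT}-1\|_2=O(n^{-1/6-c})$ uniformly on $\mathcal U$, for some $c>0$. Such selectors exist.*

Once this accuracy is reached, better estimation of $b_{OPT}$ does not change the leading term of the gain.

## 4 Arbitrary bandwidth selectors

### 4.1 A selector that beats every fixed bandwidth

Let $s\ge4$. For constants $c_1,B>0$ put

$$N=\lceil c_1n^{1/(2s+1)}\rceil,\qquad b_1=BN^3/n,$$

and compute the $r_j$ with bandwidth $b_1$. Split $J$ into $N$ equal intervals $I_k=(x_k,x_{k+1}]$. On $I_k$ consider two measures, which give each $T_j\in I_k$ the masses $r_j^2$ and $1$ respectively. Let $f_k$ and $g_k$ be their orthonormal polynomials of degree $\lfloor s\rfloor+1$ with positive leading coefficients, or zero if these do not exist. Define

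$$U_k=\sum_{T_j\in I_k}r_jf_k(T_j)\delta_j,\qquad W_k=\sum_{T_j\in I_k}g_k(T_j)\delta_j,\qquad S=N^{-1/2}\sum_kU_kW_k.$$

With $\psi(x)=1/(1+e^x)$, the selector is

$$\tilde b=b_1\cdot1\{\operatorname{rank}(T_1)\le n\psi(S)\}.\tag{5}$$

The rank only serves as a random number.

**Theorem 5** *Assume (K), (P), (H), (W) and $s\ge4$. There are $c_1,B,c>0$ such that, for all large $n$,*

$$\inf_{\mathcal U}\mathcal G_n(\tilde b)\ge c\,n^{-1-3/(2s+1)}.$$

*If $s=4$, then $c$ can be made arbitrarily large by taking $\rho$ small.*

Informally, smoothness of $p$ reveals part of the Nelson–Aalen error at frequencies above $N$. The inner product of that part with $R_b$ has size $\sigma_b\nu$, where $\nu=(nN^3)^{-1/2}$, and $S$ indicates its sign. Presmoothing mainly when the sign is favourable gains about $\sigma_b\nu$ and costs about $\sigma_b^2$. The best balance gives $\nu^2$.

### 4.2 A bound for all selectors

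**Theorem 6** *Assume (K), (P), (H) and (W). For every $\iota>0$ there is a $C$ such that, for all large $n$,*

$$\mathcal E_n\le\iota\,n^{-4/3}+C\,n^{-1-3/(2s+1)}.$$

Theorems 4, 5 and 6 together give the main result.

**Corollary 7** *Assume (K), (P), (H) and (W), with $\rho$ sufficiently small. Then (2) holds for both risks. In particular, for $s=5$ the largest gain over the classical estimator that a selector can guarantee on $\mathcal U$ has exact order $n^{-14/11}$.*

**Remark 8** The rule (5) uses $s$, $J$ and constants that depend on $\mathcal U$. For $s=5$ its advantage is a factor of order $n^{2/33}$, so we make no claim about practical sample sizes. For $s\ge4$ we determine the order of $\mathcal E_n$ but not its constant. Bandwidths outside $\mathcal B_n$ are not covered.

## 5 Proofs

### 5.1 Notation and moment inequalities

Constants $c,C>0$ do not depend on $n$, $b$ or the model in $\mathcal U$. We write $\langle f,g\rangle=\int fgw$ and $\|f\|^2=\langle f,f\rangle$. The Lebesgue norms are $|f|_2$ and $|f|_\infty$, and $|f|_{BV}$ is $|f|_\infty$ plus the total variation. Put

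$$v=p(1-p),\qquad \bar w(x)=\int_x^\infty w,\qquad \chi=(nb)^{-1/2},\qquad \mathcal T=\sigma(T_1,\dots,T_n).$$

An event is *likely* if its complement has probability $O(n^{-q})$ for every $q$, uniformly on $\mathcal U$.

The relation $\prec$ is preserved by products, integrals and maxima of polynomially many variables. For polynomially bounded variables it can be checked on a likely event. Note that $0\le\Lambda_b\le1+\log n$. On the likely event that $\hat h\ge c$ near $[\varepsilon,\tau]$ for all $b$, the kernel statistics below are Lipschitz in $b$ with polynomial constants. A grid argument therefore reduces $\prec$ bounds to fixed $b$.

We use four standard inequalities, for $q\ge2$.

**(M1)** For independent centred $X_i$ bounded by $a$, $\|\sum X_i\|_q\le C_q\{(\sum EX_i^2)^{1/2}+a\}$ (Rosenthal (1970)).

**(M2)** Let the $X_i$ be iid, and let $k$ be centred in each argument, with $|k|\le a$ and $\sup_xEk(X_1,x)^2\le d^2$. Then $\sum_{i\ne j}k(X_i,X_j)\prec nd+\sqrt n\,a$. To see this, decouple (de la Peña (1992)), apply the Marcinkiewicz–Zygmund inequality in $j$, and then (M1) in $i$.

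**(M3)** If replacing any one observation by an independent copy changes $X$ by $O_\prec(d)$, then $X-EX\prec\sqrt n\,d$. This is the inequality of Burkholder (1973) for the Doob martingale.

**(M4)** Given $\mathcal T$, a linear or centred quadratic form in the $\xi_j$ has $L^q$ norm at most $C_q$ times the Euclidean norm of its coefficients (Whittle (1960)).

Let $M(t)=\sum_i\{\delta_i1(T_i\le t)-\Lambda(t\wedge T_i)\}$ and $Z=\Lambda_0-\Lambda$. While the risk set is nonempty, $dZ=dM/[n\{1-H_n(\cdot-)\}]$. Since $|H_n-H|_\infty\prec n^{-1/2}$, the Burkholder–Davis–Gundy inequality gives, on $[0,\tau]$,

$$|Z|_\infty\prec n^{-1/2},\qquad |Z-Z^\circ|_\infty\prec n^{-1},\qquad\text{where } Z^\circ(t)=\frac1n\int_0^t\frac{dM}{\bar H}.\tag{6}$$

### 5.2 Proofs of the results of Sections 2 and 3

**Proof of Theorem 3.** By (M1), a grid and monotonicity, $(H_n-H)(I)\prec b\chi$ simultaneously for all intervals $I\subset[0,t_0]$ of length at most $4b$. Hence, simultaneously for all functions $g$ supported on such an interval,

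$$\Big|\int g\,d(H_n-H)\Big|\le|g|_{BV}\,O_\prec(b\chi).\tag{7}$$

Let $u(x)=\int K_b(x-y)\,d(H_n-H)(y)$. Uniformly on a fixed neighbourhood of $[\varepsilon,\tau]$,

$$\hat h=h+u+O(b^2),\qquad |u|+b|u'|\prec\chi,\qquad na_i=\bar H(T_i)^{-1}+O_\prec(n^{-1/2}).\tag{8}$$

Observations with $T_i<\varepsilon-b$ have $\hat p_b(T_i)=\delta_i$ and contribute nothing to $D_b$. We have the exact decomposition

$$D_b(t)=\sum_{T_i\le t}\sum_ja_iP_{ij}\{p(T_j)-p(T_i)\}+\sum_j\xi_j\sum_ia_iP_{ij}\{1(T_i\le t)-1(T_j\le t)\}+R_b(t).$$

Call the first two terms $(I)$ and $(II)$, and put $g=1/(h\bar H)$.

In $(II)$ the coefficient of $\xi_j$ vanishes unless $|t-T_j|\le b$. By (7) and (8) it equals

$$n^{-1}\{\bar H(T_j)^{-1}\Gamma((t-T_j)/b)+O_\prec(\chi+b)\}.$$

There are $O_\prec(nb)$ such indices. So (M4) gives $(II)-V_b\prec b\chi(\chi+b)\le C(n^{-1}+b^3)$.

For $(I)$, note that $m_b=O(b^2)$ and that its empirical version differs from it by $O_\prec(b\chi)$. Replacing $na_i/\hat h(T_i)$ by $g(T_i)$ therefore costs $O_\prec\{(b^2+b\chi)(\chi+b^2)\}=O_\prec(n^{-1}+b^3)$. What remains is $n^{-2}\sum_{i\ne j}k(T_i,T_j)$, with

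$$k(x,y)=1(x\le t)\,g(x)K_b(x-y)\{p(y)-p(x)\}.$$

This kernel has mean $\beta_b(t)$ and is bounded by $C1(|x-y|\le b)$. Its two conditional means are $O(b^2)$ and $O\{b^2+b1(|y-t|\le b)\}$. In the Hoeffding decomposition, the linear terms are thus $O_\prec(b^{3/2}n^{-1/2})$ by (M1). The degenerate term is $O_\prec(n^{-1})$ by (M2). This proves (3).

For (4), insert $1/\hat h=1/h-u/h^2+O_\prec(\chi^2+b^2)$. Up to the error allowed in (4), and with $y=T_j$,

$$n\sum_ia_iP_{ij}=\int K_b(x-y)g(x)\,dH_n(x)-\int K_b(x-y)\frac{g(x)u(x)}{h(x)}\,dH_n(x).$$

By (7), the first integral is $\bar H(y)^{-1}+g(y)u(y)+O_\prec(b^2+b\chi)$. The second is $g(y)(K_b*u)(y)+O_\prec(b\chi+\chi^2)$. Subtracting $na_j$ gives (4). ∎

The operator $b\,\partial_b$ acts on $r_j^\circ$ by replacing $L(x)$ with $\dot L(x)=-\{xL(x)\}'$. So (4), (7) and (M4) imply

$$V_b\prec(b/n)^{1/2},\qquad |R_b^\circ|+|b\,\partial_bR_b^\circ|\prec\sigma_b,\qquad R_b-R_b^\circ\prec\sigma_b\chi+b^3+n^{-1}.\tag{9}$$

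Taylor's formula gives

$$\beta_b=d_Kb^2\alpha+O(b^{s\wedge3}),\qquad |\beta_b'|\le Cb^2,\qquad |\partial_b\beta_b|\le Cb.\tag{10}$$

**Lemma 9** *(a) Simultaneously for all functions $f$, $\ |\sum_jr_jf(T_j)|\le|f|_{BV}\,O_\prec(b\chi+b^2)$.*

*(b) Simultaneously for $b\le n^{-1/2}$ and intervals $I\subset(\varepsilon,\tau]$ of length $|I|\ge n^{-1/8}$,*

$$\sum_{T_j\in I}r_j^2=\sigma_b^2\Big\{|L|_2^2\int_I\bar H^{-2}+O_\prec(n^{-c}|I|)\Big\}.$$

*The same holds for $r_j^\circ$, and for $b\,\partial_br_j^\circ$ with $\dot L$ in place of $L$.*

**Proof.** (a) Write $r_j=\sum_i(a_iP_{ij}-a_jP_{ji})$. When this is summed over the $T_j$ in an interval, only pairs that straddle an endpoint survive. There are $O_\prec(n^2b^2)$ of them, and by (8) each contributes $O_\prec\{(\chi+b)/(n^2b)\}$. Summation by parts finishes the proof.

(b) Conditioning on $T_j$ gives

$$E\sum_{T_j\in I}(r_j^\circ)^2=\sigma_b^2|L|_2^2\int_I\bar H^{-2}\ \{1+O(b+\chi^2)\}.$$

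Replacing one observation changes its own term by $O_\prec(\chi^2/n^2)$. It changes $O_\prec(nb)$ other terms, each by $O_\prec(\chi^3/n^2)$. By (M3) the fluctuation is $O_\prec(\chi n^{-3/2})=O_\prec(\sigma_b^2b^{1/2})$, and $b^{1/2}\le n^{-1/8}|I|$. A grid and monotonicity give uniformity in $I$. The argument applies equally to $\dot L$, and (4) transfers the result to $r_j$. ∎

**Lemma 10** *We have $\|V_b\|^2+2\langle V_b,Z^\circ\rangle=-2e_KQb/n+O_\prec(b^{3/2}/n)$. Also, simultaneously for all Lipschitz $f$,*

$$|\langle V_b,f\rangle|\le(|f|_\infty+|f'|_\infty)\,O_\prec(b^{3/2}n^{-1/2}).$$

**Proof.** Write $V_b=n^{-1}\sum V_{bj}$ and $Z^\circ=n^{-1}\sum Z_j$. The summands are centred and have uniformly bounded variation on $[0,\tau]$. Since $\int\Gamma=0$, the quantity $|\langle V_{bj},f\rangle|$ is at most $Cb$ times the variation of $fw$ on $[T_j-b,T_j+b]$. For fixed $f$ it is therefore bounded by $Cb|f|_{BV}$, and its second moment by $Cb^3|f|_{BV}^2$.

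Taking $f=1_{[0,x]}$ in (M1) gives $\int_0^xV_bw\prec b^{3/2}n^{-1/2}$. Integration by parts yields the second claim.

The left side of the first claim is $n^{-2}\sum_{i,j}\langle V_{bi},V_{bj}+2Z_j\rangle$. Its off-diagonal part and its centred diagonal part are $O_\prec(b^{3/2}/n)$, by (M2) and (M1). Finally, $Z_j(t)-\xi_j1(T_j\le t)/\bar H(T_j)$ is a function of $T_j$. Hence

$$E\langle V_{bj},V_{bj}+2Z_j\rangle=b\iint\frac{vh}{\bar H^2}(y)\{\mathbb K(x)^2-1(x\ge0)\}w(y+bx)\,dx\,dy=-2e_KQb+O(b^2).\qquad∎$$

Put $\omega_b=b^4+b/n+\sigma_b^2$, so that $\|D_b\|^2\prec\omega_b$. A term is *negligible* if it is $O_\prec\{n^{-c}(\omega_b+n^{-4/3})\}$ for some $c>0$. Equality up to negligible terms is written $\simeq$.

**Lemma 11** *The change in loss $\Delta_b=\|\Lambda_b-\Lambda\|^2-\|\Lambda_0-\Lambda\|^2$ satisfies*

$$\Delta_b\simeq\mu(b)+\|R_b\|^2+2\langle\beta_b+R_b,Z\rangle.\tag{11}$$

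*Up to a negligible term, the change in Kaplan–Meier loss equals $\Delta_b$ computed with the weight $w(1-F)^2$.*

**Proof.** Insert (3) in $\Delta_b=\|D_b\|^2+2\langle D_b,Z\rangle$. The remainder in (3) contributes

$$O_\prec\{(n^{-1}+b^3)(\omega_b^{1/2}+n^{-1/2})\}=O_\prec(b^{1/2}\omega_b+n^{-3/2}).$$

By (9), (10) and Lemma 10,

$$\langle\beta_b,V_b\rangle\prec b\,\omega_b,\qquad \langle\beta_b,R_b^\circ\rangle\prec b^{3/2}/n,\qquad \langle V_b,R_b^\circ\rangle\prec n^{-3/2},$$

and $\langle\beta_b+V_b,R_b-R_b^\circ\rangle$ is negligible. Now (6), (10) and Lemma 10 give (11).

For the last claim, $\sum_{T_i\le\tau}a_i^2\prec n^{-1}$ implies $1-F_b=e^{-\Lambda_b}+O_\prec(n^{-1})$. As $\Lambda_b-\Lambda\prec n^{-1/2}+b^2$, we obtain

$$(F_b-F)^2=(1-F)^2(\Lambda_b-\Lambda)^2+O_\prec(n^{-3/2}+b^6),$$

also for $b=0$. ∎

The weights $w(1-F)^2$ satisfy the bounds in (W) uniformly on $\mathcal U$. It is therefore enough to prove Theorems 4 and 5 for $\Delta_b$.

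**Proof of Theorem 4.** By (6), $E\langle\beta_b,Z\rangle\prec b^2/n$. The $a_j$ are monotone in $T_j$, so Lemma 9(a) gives

$$E[\langle R_b,Z\rangle\mid\mathcal T]=\sum_jr_ja_jv(T_j)\bar w(T_j)\prec(b\chi+b^2)/n.\tag{12}$$

Both terms are negligible, and so

$$-\mathcal G_n(b)=\mu(b)+E\|R_b\|^2+o(\omega_b+n^{-4/3}).$$

For $b\le n^{-1/2}$, Lemma 9(b) shows that $E\|R_b\|^2=E\sum r_j^2v(T_j)\bar w(T_j)\asymp\sigma_b^2$. For larger $b$, both $\|R_b\|^2$ and $\sigma_b^2$ are negligible. Minimizing over $b$ proves the first claim.

For a selector as in the theorem, (9) and (10) give

$$\|\beta_{\hat b}+R_{\hat b}-\beta_{b_{OPT}}-R_{b_{OPT}}\|\le|\hat b/b_{OPT}-1|\,O_\prec(n^{-2/3})+O_\prec(n^{-1}).$$

The inner product of this difference with $Z$ has expectation $o(n^{-4/3})$. Also $E\mu(\hat b)=-\kappa n^{-4/3}+o(n^{-4/3})$. The second claim now follows from (11).

For existence, use the identity of Cao et al.

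$$2\alpha(t)=\frac{p'h}{\bar H}(t)+\int_0^tp'\Big(\frac{h'}{\bar H}-\frac{h^2}{\bar H^2}\Big).$$

On $[\varepsilon,\tau]$, kernel estimators of $h$, $ph$ and their first derivatives with bandwidth $n^{-1/5}$ have errors $O_\prec(n^{-1/5})$. Substitute these estimators, $H_n$ and $F_0$ into $b_{OPT}$. Then truncate $n^{1/3}\hat b$ to a compact interval containing all values of $n^{1/3}b_{OPT}$ on $\mathcal U$. The relative error is $O_\prec(n^{-1/5})$. ∎

### 5.3 Proof of Theorem 5

Write $b=b_1$, $\nu=(nN^3)^{-1/2}$ and $\sigma=\sigma_b=B^{-1/2}\nu$. Since $s\ge4$, we have $N=O(n^{1/9})$, $b=O(n^{-2/3})$ and $n^{-4/3}=O(\nu^2)$. In this proof $c$ and $C$ do not depend on $B$ or $c_1$, and they remain valid when $\rho$ is decreased. The $o$ and $\prec$ terms may depend on these constants.

The rank of $T_1$ is uniform and independent of the unordered sample. Given that sample, $\tilde b=b$ with a probability within $1/n$ of $\psi(S)$. By Lemmas 9(b) and 11,

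$$-\mathcal G_n(\tilde b)\le C\sigma^2+2E[\psi(S)\langle R_b,Z\rangle]+o(\nu^2).\tag{13}$$

We show that the expectation is at most $-c\sigma\nu$. Throughout, we may work on a likely event in $\mathcal T$.

*Step 1: the contrasts.* The two measures on $I_k$ have total masses $\Sigma_k\asymp\sigma^2/N$ and $n_k\asymp n/N$. After normalization and rescaling to $[0,1]$, both converge weakly to Lebesgue measure, uniformly in $k$. These facts follow from Lemma 9(b) and from $|H_n-H|_\infty\prec n^{-1/2}$. Hence the rescaled polynomials $\Sigma_k^{1/2}f_k$ and $n_k^{1/2}g_k$ converge uniformly to the same orthonormal Legendre polynomial $\mathcal P$.

On each $I_k$, the function $p$ is within $\ell N^{-s}$ of a polynomial of degree $\lfloor s\rfloor$, for a constant $\ell$ valid on all of $\mathcal U$. Therefore

$$|E[W_k\mid\mathcal T]|\le n_k^{1/2}\ell N^{-s}\le C\ell\,c_1^{-s-1/2}=:\iota.\tag{14}$$

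We take $c_1$ so that $\iota\le1$, and decrease $\iota$ later. Since $b\chi=\sigma b\sqrt n$, Lemma 9(a) gives

$$E[U_k\mid\mathcal T]\prec b\sqrt{nN},\qquad \operatorname{Cov}(U_k,W_k\mid\mathcal T)\prec bN.$$

Thus $E[S\mid\mathcal T]\prec bN\sqrt n=O(n^{-1/18})$. The pairs $(U_k,W_k)$ are conditionally independent, with bounded moments by (M4). So $E[S^2\mid\mathcal T]\le C$. As $\psi'$ is negative and continuous,

$$E\psi'(S)\le-c.\tag{15}$$

*Step 2: integration by parts.* We use a Bernoulli form of the identity of Stein (1981). If $\Psi$ is a smooth function of $(\delta_1,\dots,\delta_n)\in[0,1]^n$, then, conditionally on $\mathcal T$,

$$E[\xi_j\Psi]=v(T_j)E[\Psi|_{\delta_j=1}-\Psi|_{\delta_j=0}]=v(T_j)E[\partial_j\Psi]+O\big(E\sup_{\delta_j}|\partial_j^2\Psi|\big).$$

Put $\Phi(x)=\int_x^\tau Zw$, so that $\langle R_b,Z\rangle=\sum r_j\xi_j\Phi(T_j)$. Take $\Psi=\psi(S)\Phi(T_j)$. For $T_j\in I_k$,

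$$\partial_jS=N^{-1/2}\{r_jf_k(T_j)W_k+g_k(T_j)U_k\},$$

and $\partial_jS=0$ for $T_j\notin J$. We have

$$r_j\prec\sigma n^{-1/2},\quad \partial_jS\prec n^{-1/2},\quad \partial_j^2S\prec N^{1/2}/n,\quad |\Phi|_{BV}\prec n^{-1/2},\quad \partial_j\Phi(T_j)=a_j\bar w(T_j).$$

Three groups of terms are $o(\sigma\nu)$ in expectation:

- The second derivatives contribute $O_\prec(\sigma N^{1/2}/n)$ in total.
- The terms with $\partial_j\Phi$ contribute $O_\prec(\sigma bn^{-1/2})$, by (12).
- The terms with $g_k(T_j)U_k$ contribute $O_\prec(\sigma bNn^{-1/2})$, by Lemma 9(a) on each $I_k$.

The remaining terms give

$$E[\psi(S)\langle R_b,Z\rangle]=\sigma\nu\{E[\psi'(S)\,\Xi]+o(1)\},\qquad \Xi=\frac1N\sum_kW_k\Theta_k[Z],\tag{16}$$

where

$$\Theta_k[z]=\frac{\sqrt N}{\sigma\nu}\sum_{T_j\in I_k}r_j^2f_k(T_j)v(T_j)\int_{T_j}^\tau zw.$$

*Step 3: the sign of $\Xi$.* Let $\varpi_k$ be the variation of $w$ on the closure of $I_k$, so that $\sum\varpi_k\le C$. The polynomial $f_k$ is orthogonal to affine functions, and $v\in C^2$. Approximating $v(x)\int_x^\tau zw$ on $I_k$ by an affine function gives

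$$|\Theta_k[z]|\le\frac C\nu\Big\{\Big(\frac1{N^2}+\frac{\varpi_k}N\Big)|z|_\infty+\int_{I_k}|z-z(x_k)|\Big\}.\tag{17}$$

Write $Z=\bar Z+Z_k^{out}+Z_k^{in}$, where $\bar Z=E[Z\mid\mathcal T]$. The other two terms are the sums of $a_l\xi_l1(T_l\le\cdot)$ over $T_l\notin I_k$ and $T_l\in I_k$ respectively.

The function $Z_k^{out}$ is constant on the closure of $I_k$. So $\Theta_k[Z_k^{out}]\prec N^{-1/2}+N^{1/2}\varpi_k$, and these terms contribute $O_\prec(N^{-1/2})$ to $\Xi$.

By (6) and Jensen's inequality, $\|\bar Z(x)-\bar Z(x_k)\|_2\le C(nN)^{-1/2}$ on $I_k$. Then (17) gives

$$\sum_kE|\Theta_k[\bar Z]|\le CN,\qquad \sum_kE\,\Theta_k[\bar Z]^2\prec N.$$

The $\Theta_k[\bar Z]$ are $\mathcal T$-measurable. By (14) and the conditional independence of the $W_k$, their contribution to $\Xi$ has $L^1$ norm at most $C\iota+o(1)$.

Finally, $\Theta_k[Z_k^{in}]$ is a linear form in the $\xi_l$ with $T_l\in I_k$. Its coefficients are $O\{(N/n)^{1/2}\}$, because $x\mapsto v(x)\bar w(x\vee T_l)$ is Lipschitz. The products $W_k\Theta_k[Z_k^{in}]$ are therefore conditionally independent with bounded variances. Their conditional means are

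$$\frac{\sqrt N}{\sigma\nu}\sum_{T_j,T_l\in I_k}r_j^2f_k(T_j)v(T_j)\,g_k(T_l)v(T_l)a_l\,\bar w(T_j\vee T_l).$$

Substitute $\bar w(x\vee y)=\bar w(x_k)-w(x_k)(x\vee y-x_k)+O(\varpi_k/N)$. The first term contributes $O(1/N)$, since $|\sum r_j^2f_k(T_j)v(T_j)|\le C\Sigma_k^{1/2}N^{-2}$. The last contributes $O(\varpi_k)$. By Step 1 and (W), the middle term contributes $o(1)$ plus a factor bounded away from zero times

$$-\int_0^1\!\!\int_0^1\mathcal P(x)\mathcal P(y)(x\vee y)\,dx\,dy=\int_0^1\Big(\int_0^t\mathcal P\Big)^2dt>0.$$

Combining the three parts, $E(c_2-\Xi)_+\le C\iota+o(1)$ for a constant $c_2>0$.

*Step 4: conclusion.* Since $-1\le\psi'<0$,

$$E[\psi'(S)\,\Xi]\le c_2E\psi'(S)+E(c_2-\Xi)_+.$$

By (15), this is at most $-c$ once $c_1$ makes $\iota$ smaller than a fixed constant. Then (13) and (16) give

$$\mathcal G_n(\tilde b)\ge\{2cB^{-1/2}-CB^{-1}-o(1)\}\nu^2.$$

For a large fixed $B$, the right side is at least $c'c_1^{-3}n^{-1-3/(2s+1)}$, with $c'>0$ independent of $c_1$.

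If $s=4$, the Taylor remainder of $p_*$ is $o(N^{-4})$, because $p_*^{(4)}$ is continuous. So $\ell=C\rho$ is admissible in (14) for large $n$, and $c_1$ may tend to zero with $\rho$. ∎

### 5.4 Auxiliary results for Theorem 6

We average over a prior and integrate by parts, as in the van Trees inequality (Gill and Levit (1995)). Golubev and Levit (1996) developed such Bayesian bounds for second order risks. A bound valid for all estimators would be too weak here. We therefore keep the identity itself and use the structure of $D_b$.

Now let $N$ be the largest power of two not exceeding $n^{1/(2s'+1)}$, where $s'=\max(s,7/2)$. Put $\nu=(nN^3)^{-1/2}$. Then $N\le n^{1/8}$.

Take a compactly supported orthonormal wavelet basis of $L^2(\mathbb R)$, of class $C^{s+1}$ and with at least two vanishing moments (Daubechies (1992)). Start it at a fixed level where the supports are shorter than $(t_0-\tau)/2$. Let $\phi_k$ be the basis functions whose level $j(k)$ satisfies $2^{j(k)}\le N$ and whose support meets $[-1,\tau]$. Let $\Pi$ be the projection on their span.

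Under the prior $\pi$, the variables $\theta_k/l_k$ are iid with density proportional to $\exp\{-1/(1-x^2)\}$ on $(-1,1)$, where

$$l_k=c_3\,n^{-1/2}(N2^{-j(k)})^2.$$

The scores $\zeta_k=\partial_k\log\pi$ satisfy $\|\zeta_k\|_q\le C_q/l_k$. Summing over levels, $f_\theta=\sum\theta_k\phi_k$ satisfies

$$|f_\theta|_\infty\le CN^2n^{-1/2},\qquad \|f_\theta\|_{C^2}\le CN^{5/2}n^{-1/2}\to0,\qquad \|f_\theta\|_{C^s}\le Cc_3.$$

Keep $G_*$ and multiply the hazard of $F_*$ by $e^{f_\theta}$. The resulting model has

$$p=\frac{p_*e^{f_\theta}}{1-p_*+p_*e^{f_\theta}},\qquad \frac h{\bar H}=(1-p_*+p_*e^{f_\theta})\frac{h_*}{\bar H_*}.$$

It belongs to $\mathcal U$ if $c_3$ is small, and $A$, $Q$, $\kappa$ tend uniformly to their central values.

From now on, probabilities refer to the joint law of $\theta$ and the data, and $\mathcal T$ includes $\theta$. For the Kaplan–Meier risk we replace $w(1-F)^2$ by the fixed weight $w(1-F_*)^2$, which we again call $w$. This changes $\Delta_b$ by $O_\prec(N^2n^{-1/2}\omega_b+\omega_b^{1/2}N^2/n)$. The change is negligible, because

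$$\omega_b^{1/2}N^2/n\le\omega_b/N+N^5/n^2\le\omega_b/N+n^{-11/8}.\tag{18}$$

Extend $1/\bar H_*$ to a $C^2$ function $\gamma$ on $(-\infty,t_0]$ that vanishes on $(-\infty,-1]$. For $t,x\in[0,\tau]$ put

$$\gamma_t(u)=\gamma(u)1(u\le t),\qquad \bar\gamma_x(u)=\int_x^\tau\gamma_t(u)w(t)\,dt=\gamma(u)\bar w(x\vee u),\qquad \lambda_x=\bar\gamma_x-\Pi\bar\gamma_x.$$

The functions $\gamma_t$ and $\bar\gamma_x'$ have uniformly bounded variation. By integration by parts, the absolute wavelet coefficients at level $j$ sum to at most $C2^{-j/2}$ for $\gamma_t$, and to at most $C2^{-3j/2}$ for $\bar\gamma_x$. Consequently

$$|\gamma_t-\Pi\gamma_t|_2\le CN^{-1/2},\quad |\Pi\gamma_t|_\infty\le C\log n,\quad |\lambda_x|_2\le CN^{-3/2},\quad |\lambda_x|_\infty\le C/N.\tag{19}$$

Moreover $(x,u)\mapsto\lambda_x(u)$ is Lipschitz with constant $C\log n$, since each level contributes $O(1)$.

The likelihood score for $\theta_k$ is $\int\phi_k\,dM$. Define

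$$X(t)=\frac1n\sum_k\Big(\int\gamma_t\phi_k\Big)\Big(\int\phi_k\,dM+\zeta_k\Big).$$

The last factor is the logarithmic derivative in $\theta_k$ of the joint density of $\theta$ and the data. It is therefore orthogonal to every bounded statistic. Since $D_{\hat b}$ is a bounded statistic,

$$E\langle D_{\hat b},X\rangle=0\qquad\text{for every selector }\hat b.\tag{20}$$

**Lemma 12** *There are random variables $\Omega$ and $\Upsilon_b$ such that, up to a negligible term,*

$$\Delta_b-2\langle D_b,X\rangle\ge\mu(b)-Cb^2\Omega+\|R_b^\circ\|^2+2\Upsilon_b.$$

*They satisfy $\|\Omega\|_2\le C\nu$ and, for all $q$ and all positive $b'\in\mathcal B_n$,*

$$\Big\|\sup_{b'/2\le b\le b'}|\Upsilon_b|\Big\|_q\le C_q\,\sigma_{b'}\nu.\tag{21}$$

**Proof.** By (M1), $\|\int\phi\,dM\|_q\le C_q(\sqrt n|\phi|_2+|\phi|_\infty)$ for $\phi$ vanishing beyond $t_0$. Hence $|X|_\infty\prec n^{-1/2}$ and $|X'|_\infty\prec(N/n)^{1/2}$. Lemma 10 gives $\langle V_b,X\rangle\prec b^{3/2}N^{1/2}/n$. This bound is at most $n^{-c}b/n$ for $b\le n^{-1/5}$, and at most $n^{-c}b^4$ otherwise. So (3) and (11) yield

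$$\Delta_b-2\langle D_b,X\rangle\simeq\mu(b)+\|R_b\|^2+2\langle\beta_b+R_b,Z-X\rangle.$$

By (6) and the bound on $|f_\theta|_\infty$, we have $Z-X=\tilde Z+O_\prec(N^2/n)$, where

$$\tilde Z(t)=\frac1n\int(\gamma_t-\Pi\gamma_t)\,dM-\frac1n\sum_k\zeta_k\int\gamma_t\phi_k.$$

Put also

$$\tilde\Phi(x)=\int_x^\tau\tilde Zw=\frac1n\int\lambda_x\,dM-\frac1n\sum_k\zeta_k\int\bar\gamma_x\phi_k.$$

From (19), the coefficient bounds and Minkowski's inequality,

$$\tilde Z\prec(nN)^{-1/2},\qquad \|\tilde\Phi(x)\|_q\le C_q\nu.$$

By (18) we may replace $Z-X$ by $\tilde Z$. By (9) we may then replace $R_b$ by $R_b^\circ$, since $\sigma_b\chi(nN)^{-1/2}=\sigma_b^2N^{-1/2}$. Moreover $|\langle\beta_b,\tilde Z\rangle|=|\int\beta_b'\tilde\Phi|\le Cb^2\Omega$, with $\Omega=\int_0^\tau|\tilde\Phi|$.

It remains to treat

$$\langle R_b^\circ,\tilde Z\rangle=\sum_jr_j^\circ\xi_jE[\tilde\Phi(T_j)\mid\mathcal T]+\frac1n\sum_{j,l}r_j^\circ\lambda_{T_j}(T_l)\xi_j\xi_l.$$

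Its conditional mean is $n^{-1}\sum r_j^\circ v(T_j)\lambda_{T_j}(T_j)$. By (4), Lemma 9(a), (19) and the Lipschitz bound on $\lambda$, this is

$$O_\prec\big[n^{-1}\{b\chi+b^2+N^{-1}(\chi^2+n^{-1/2})\}\big],$$

which is negligible. Let $\Upsilon_b$ be the centred part.

On $\{\varepsilon<T_j\le\tau\}$, (M1) and (19) give

$$\|r_j^\circ\|_q\le C_q\sigma_bn^{-1/2},\qquad \|\tilde\Phi(T_j)\|_q\le C_q\nu,\qquad \Big\|n^{-2}\sum_l\lambda_{T_j}(T_l)^2\Big\|_q\le C_q\nu^2.$$

To evaluate at $T_j$, we have separated the contribution of observation $j$ and integrated against the density of $T_j$, which is bounded uniformly in $\theta$. Now (M4), with the Minkowski and Hölder inequalities, gives $\|\Upsilon_b\|_q\le C_q\sigma_b\nu$. Replacing $L$ by $\dot L$ gives the same bound for $b\,\partial_b\Upsilon_b$. Integration in $b$ proves (21). ∎

The next lemma shows that a selector cannot find a bandwidth at which $R_b^\circ$ is unusually small.

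**Lemma 13** *There is a $c>0$ such that, for all $q$, all positive $b'\le n^{-1/2}$ in $\mathcal B_n$ and all integers $1\le d\le n^{1/10}$,*

$$P\Big(\inf_{b'/2\le b\le b'}\|R_b^\circ\|^2\le c\,\sigma_{b'}^2/d\Big)\le C_qd^{-q}.$$

**Proof.** Split $J$ into $d$ equal intervals, and let $\varphi_i$ be the normalized Haar function of the $i$th. By Bessel's inequality, $\|R_b^\circ\|^2\ge c\sum_iy_i^2$, where

$$y_i=\int R_b^\circ\varphi_i=\sum_jr_j^\circ\xi_j\int_{T_j}^\infty\varphi_i.$$

The function $|\int_x^\infty\varphi_i|$ vanishes outside the $i$th interval. It is at most $Cd^{-1/2}$, and at least $cd^{-1/2}$ on the middle third. So the processes $b\mapsto y_i$ are independent given $\mathcal T$.

On a likely event in $\mathcal T$, Lemma 9(b) gives $E[\sum y_i^2\mid\mathcal T]\ge c\sigma_{b'}^2/d$. On the same event, it and (M4) bound the conditional $L^q$ norms of $y_i$ and $b\,\partial_by_i$ by $C_q\sigma_{b'}/d$.

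By the Marcinkiewicz–Zygmund inequality, the sum $\sum(y_i^2-E[y_i^2\mid\mathcal T])$ and its image under $b\,\partial_b$ have conditional $L^q$ norms at most $C_q\sigma_{b'}^2d^{-3/2}$. The same bound then holds for the supremum of this sum over $[b'/2,b']$. Markov's inequality finishes the proof, since $q$ is arbitrary. ∎

### 5.5 Proof of Theorem 6

Apply Lemma 13 with $d$ a small power of $n$, and recall that $\sigma_b^2\le n^{-3/2}$ for $b\ge n^{-1/2}$. On a likely event, the negligible term in Lemma 12 is then bounded for all $b$ by

$$\tfrac12\|R_b^\circ\|^2+o(b^4+b/n+n^{-4/3}).$$

Fix a small $\iota>0$. On that event, for all positive $b\in\mathcal B_n$,

$$-\Delta_b+2\langle D_b,X\rangle\le\{-\mu(b)+\iota(b^4+b/n+n^{-4/3})\}+C_\iota\Omega^2+\{2|\Upsilon_b|-\tfrac12\|R_b^\circ\|^2\}_+.\tag{22}$$

The left side vanishes at $b=0$. It is always at most $C(\log n)^2(1+|X|_\infty)$, so the complement of the event can be ignored.

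The first term on the right of (22) is at most $(\kappa_*+C\iota)n^{-4/3}$ for large $n$. The second has expectation $O(\nu^2)$. For the third, cover the positive part of $\mathcal B_n$ by dyadic blocks $[b'/2,b']$. Put $x=\sigma_{b'}/\nu$, which runs through a geometric progression.

If $x\le1$, the expected supremum over the block is at most $Cx\nu^2$, by (21).

If $x>1$, then $b'<N^3/n\le n^{-1/2}$ and $x\le N^{3/2}\le n^{3/16}$. So Lemma 13 applies with $d=\lceil x^{1/2}\rceil$. The third term vanishes on the whole block unless

$$\inf\|R_b^\circ\|^2\le c\,\sigma_{b'}^2/d\qquad\text{or}\qquad \sup|\Upsilon_b|\ge c'x^{1/2}\sigma_{b'}\nu.$$

By Lemma 13 and (21), this has probability at most $Cx^{-4}$. The Cauchy–Schwarz inequality and (21) then bound the expected supremum by $C\nu^2/x$.

Summing over the blocks gives $O(\nu^2)$. By (20), every selector therefore satisfies

$$\int\mathcal G_n(\hat b)\,d\pi\le E\sup_{b\in\mathcal B_n}\{-\Delta_b+2\langle D_b,X\rangle\}\le(\kappa_*+C\iota)n^{-4/3}+C_\iota\nu^2.$$

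For the Kaplan–Meier risk, the argument is the same with $\Delta_b$ read as the change in that loss, since the difference is negligible.

By Theorem 4, the best fixed bandwidth gains $\{\kappa_*+o(1)\}n^{-4/3}$ throughout the support of $\pi$. An infimum over $\mathcal U$ is at most an average over $\pi$, so

$$\mathcal E_n\le C\iota\,n^{-4/3}+C_\iota\nu^2.$$

Finally, $\nu^2\asymp n^{-1-3/(2s+1)}$ for $s\ge7/2$, and $\nu^2=o(n^{-4/3})$ for $s<4$. As $\iota$ is arbitrary, the theorem follows. ∎

## References

Berg, A. and Politis, D. (2009). CDF and survival function estimation with infinite-order kernels. *Electron. J. Statist.* 3, 1436–1454.

Bowman, A., Hall, P. and Prvan, T. (1998). Bandwidth selection for the smoothing of distribution functions. *Biometrika* 85, 799–808.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* 1, 19–42.

Cao, R., López-de-Ullibarri, I., Janssen, P. and Veraverbeke, N. (2005). Presmoothed Kaplan–Meier and Nelson–Aalen estimators. *J. Nonparametr. Statist.* 17, 31–56. (The conditions quoted are those of the February 2003 manuscript.)

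Daubechies, I. (1992). *Ten Lectures on Wavelets.* SIAM, Philadelphia.

de la Peña, V. H. (1992). Decoupling and Khintchine's inequalities for U-statistics. *Ann. Probab.* 20, 1877–1892.

Dikta, G. (1998). On semiparametric random censorship models. *J. Statist. Plann. Inference* 66, 253–279.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Golubev, G. K. and Levit, B. Y. (1996). On the second order minimax estimation of distribution functions. *Math. Methods Statist.* 5, 1–31.

Hall, P. and Johnstone, I. (1992). Empirical functionals and efficient smoothing parameter selection. *J. Roy. Statist. Soc. B* 54, 475–530.

Hall, P. and Marron, J. S. (1987). Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. *Probab. Theory Related Fields* 74, 567–581.

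Härdle, W. and Marron, J. S. (1985). Optimal bandwidth selection in nonparametric regression function estimation. *Ann. Statist.* 13, 1465–1481.

Linton, O. (1995). Second order approximation in the partially linear regression model. *Econometrica* 63, 1079–1112.

Reiss, R.-D. (1981). Nonparametric estimation of smooth distribution functions. *Scand. J. Statist.* 8, 116–119.

Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* 8, 273–303.

Sain, S. R. and Scott, D. W. (2002). Zero-bias locally adaptive density estimators. *Scand. J. Statist.* 29, 441–460.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.

Tenreiro, C. (2003). On the asymptotic behaviour of the ISE for automatic kernel distribution estimators. *J. Nonparametr. Statist.* 15, 485–504.

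Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* 5, 302–305.
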